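# Exterior Penalty Functions That Are Composites of $C^{1,1}$ Functions of Few Variables

Claude

*Autonomous unpublished manuscript*

We study which exterior penalty functions can be built, by finitely many compositions, from arbitrary $C^2$ functions and from $C^{1,1}$ functions of at most $k$ variables. We prove that the squared Euclidean distance to a convex polyhedron can be so built near every point if and only if the characteristic function of the polyhedron is a rational linear combination of characteristic functions of orthogonal products of polyhedra of dimension at most $k$. Otherwise there is a point at which the error of every such composite has a generalized Hessian bounded away from zero. We then characterize the closed convex cones that admit, near the origin, some penalty function of this kind with quadratic growth.

## 1. Introduction

Penalty methods are a main source of $C^{1,1}$ functions, that is, functions with locally Lipschitz gradients. Their second-order analysis uses the generalized Hessian of Hiriart-Urruty *et al.* [6]. Yang [15] corrected the chain rule of [6] and applied it to an exterior point method. He also observed that, for equal penalty parameters, his penalty function has two descriptions: one through the max function, and one through an inf-convolution, which in the quadratic case is a Moreau–Yosida approximation. In that case the two agree because

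$$d^2_{\mathbb R^m_-\times\{0\}}(y,z)=\sum_{i=1}^m[\max\{y_i,0\}]^2+\sum_{j=1}^l z_j^2, \tag{1.1}$$

where $d_C$ is the Euclidean distance to $C$. The left side makes sense for every closed convex set. The right side is the form to which the chain rule applies, since its nonsmoothness is carried by functions of one variable.

In this paper we ask which other sets have an identity like (1.1). We allow any finite number of compositions, $C^2$ functions of any number of variables, and $C^{1,1}$ functions of at most $k$ variables. The resulting functions are called *$k$-composite*. One might expect only orthogonal products of sets of dimension at most $k$ to qualify. For polyhedra this is true when $k=1$, and it is true for cones defined by linearly independent constraints. In general it is false. We prove that the polyhedra that qualify are exactly those obtained from such products by *cutting and pasting*, with rational multiplicities. For these polyhedra a single sum suffices, so that nested compositions gain nothing. For all others even approximation in the $C^{1,1}$ norm is impossible. We also determine which closed convex cones have any $k$-composite penalty function with quadratic growth at the origin. For the second-order cones of dimension at least three and for the semidefinite cones, $k$ must be the full dimension.

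To our knowledge these questions have not been studied. Vitushkin's theorem on Hilbert's thirteenth problem (see [14]) shows that some smooth functions are not composites of equally smooth functions of fewer variables. It names no particular function, and it does not apply when all $C^2$ functions are admitted. Cui *et al.* [3] build piecewise quadratic functions from elementary blocks, but their blocks include nondifferentiable maxima. The closest result we know is that of Koutschan *et al.* [9], who use flags to determine how many arguments are needed to write a piecewise linear function as a linear combination of maxima. It concerns sums rather than compositions, and orthogonality plays no part in it.

Section 2 collects definitions and facts about polyhedral cones. Section 3 gives a chain rule for second-order limits and derives from it a lower bound for generalized Hessians. Section 4 contains the characterizations and examples. The proof of the main theorem is completed in Section 5.

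## 2. Composite Functions and Polyhedral Cones

Throughout, $k\ge1$ is an integer. Polyhedra are nonempty, closed and convex; they may be unbounded or have empty interior. We write $\Pi_C$ for the projection onto a closed convex set $C$, $T_C(a)$ for its tangent cone at $a$, and $1_C$ for the function equal to $1$ on $C$ and $0$ elsewhere. The function $\frac12d_C^2$ has the Lipschitz gradient $I-\Pi_C$. The polar of a cone $K$ is $K^\circ$.

The generalized Hessian $\partial^2f(a)$ of a $C^{1,1}$ function is the convex hull of all limits of $\nabla^2f(x)$ as $x\to a$ through points of twice differentiability [6]. The traces of its elements form a compact interval, denoted by $\operatorname{tr}\partial^2f(a)$.

**Definition 2.1.** The functions that are *$k$-composite at $a\in\mathbb R^n$* form the smallest class of germs at $a$ with the following two properties. It contains the coordinate functions. With $g_1,\dots,g_m$ it contains $\theta(g_1,\dots,g_m)$, provided that, near $(g_1(a),\dots,g_m(a))$, either $\theta$ is $C^2$, or $\theta$ is $C^{1,1}$ and $m\le k$.

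A *$k$-ridge sum* is a finite sum $\sum_j\psi_j(\Pi_{V_j}x)$, where each $V_j$ is a subspace of dimension at most $k$ and $\psi_j:V_j\to\mathbb R$ has a Lipschitz gradient.

A $k$-ridge sum is $k$-composite at every point. Quadratic forms are $k$-ridge sums. So is $\psi(Ax)$ whenever $\nabla\psi$ is Lipschitz and $A$ has rank at most $k$.

**Definition 2.2.** A *$k$-product* in a Euclidean space $V$ is a set $Q=Q_1+\dots+Q_r$, where $V$ is the orthogonal direct sum of subspaces $V_j$ of dimension at most $k$ and $Q_j\subset V_j$ is a polyhedron. The rational span of the functions $1_Q$ is denoted by $\mathcal P_k(V)$.

For such a set,

$$d_Q^2(x)=\sum_j d_{Q_j}^2(\Pi_{V_j}x). \tag{2.1}$$

If $C'\subset V'$ and $C''\subset V''$ lie in orthogonal spaces, with $1_{C'}\in\mathcal P_k(V')$ and $1_{C''}\in\mathcal P_k(V'')$, then $1_{C'+C''}\in\mathcal P_k(V'\oplus V'')$.

We use three standard facts. In the first two, $K\subset\mathbb R^n$ is a polyhedral cone.

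1. We have $\Pi_K+\Pi_{K^\circ}=I$. For a face $F$ of $K$, the face $F^\diamond=K^\circ\cap F^\perp$ of $K^\circ$ spans $F^\perp$. The cones $F+F^\diamond$ cover $\mathbb R^n$ and have disjoint interiors, and $\Pi_K=\Pi_{\operatorname{span}F}$ on $F+F^\diamond$. Hence, almost everywhere,
$$\omega_K:=\operatorname{div}\Pi_K=\sum_F(\dim F)\,1_{F+F^\diamond},\qquad \Delta(\tfrac12d_K^2)=n-\omega_K=\omega_{K^\circ}. \tag{2.2}$$
In statistics $\omega_K$ is known as the number of degrees of freedom [10].

2. For $v\in\mathbb R^n$ let $K_v=T_K(\Pi_Kv)\cap(v-\Pi_Kv)^\perp$ be the critical cone. Then $\Pi_K(v+u)=\Pi_Kv+\Pi_{K_v}u$ for all small $u$ [5, Section 4.1]. Let $F$ and $G$ be the faces of $K$ and $K^\circ$ whose relative interiors contain $\Pi_Kv$ and $\Pi_{K^\circ}v$. Then $F\perp G$ and
$$K_v=(K+\operatorname{span}F)\cap G^\perp. \tag{2.3}$$
In particular, any face $F$ equals $K_v$ for $v\in\operatorname{ri}F^\diamond$, and $F^\diamond=(K_v)^\circ$ for $v\in\operatorname{ri}F$.

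3. On the span of the functions $1_C$, with $C$ closed and convex, there is a linear functional $\chi$, the Euler characteristic, such that $\chi(1_C)=1$ for every nonempty $C$ [1, Section I.7].

A function $\gamma$ on $\mathbb R^n$ is *conewise constant* if it is constant on each chamber of a finite arrangement of hyperplanes through the origin. We ignore its values on the hyperplanes. Its *localization* at $v$ is $\gamma_v(u)=\lim_{t\downarrow0}\gamma(v+tu)$. Then $\gamma(v+u)=\gamma_v(u)$ for almost all small $u$, and the second fact gives $(\omega_K)_v=\omega_{K_v}$.

For a list of vectors spanning $\mathbb R^n$, put

$$\gamma[v_1,\dots,v_m]=\lim_{t\downarrow0}\gamma(tv_1+\dots+t^mv_m).$$

The side of a hyperplane $\nu^\perp$ on which this point lies is given by the first nonzero number $\langle\nu,v_i\rangle$. Therefore $\gamma_v[v_1,\dots,v_m]=\gamma[v,v_1,\dots,v_m]$. We also have the *deletion rule*: a vector lying in the span of its predecessors can be deleted without changing the value.

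For a basis $v_1,\dots,v_n$ and $1\le r\le n$, define

$$H_r(\gamma;v_1,\dots,v_n)=\sum_\varepsilon \varepsilon_1\cdots\varepsilon_n\,\gamma[\varepsilon_1v_1,\dots,\varepsilon_nv_n], \tag{2.4}$$

where $\varepsilon$ runs over the $2^r$ vectors in $\{-1,1\}^n$ whose first $n-r$ entries are $1$. These sums are conical analogues of the Hadwiger invariants of polytopes [7, 13]. We write $H_r(\gamma)=0$ if (2.4) vanishes for every basis.

Since $H_{r+1}$ is a difference of two values of $H_r$, the equation $H_r(\gamma)=0$ implies $H_s(\gamma)=0$ for $r\le s\le n$. Moreover,

$$H_r(\gamma)=0\quad\text{if }\gamma(x)\text{ depends only on }\Pi_Wx,\ \text{where }\dim W<r. \tag{2.5}$$

Indeed, one of the last $r$ vectors $\Pi_Wv_i$ lies in the span of its predecessors, so the terms of (2.4) cancel in pairs.

**Definition 2.3.** A polyhedral cone $K\subset\mathbb R^n$ is *$k$-balanced* if $n\le k$ or $H_{k+1}(\omega_K)=0$.

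**Lemma 2.1.** *If $K$ is $k$-balanced, so are $K^\circ$ and all $K_v$. If moreover $K=K'+K''$, where $K'$ and $K''$ are polyhedral cones in orthogonally complementary subspaces $V'$ and $V''$, then $K'$ is $k$-balanced in $V'$.*

*Proof.* We may assume $n>k$. The assertion about $K^\circ$ follows from (2.2).

Let $v\neq0$, and let $j$ be the first index with $v_j\in\operatorname{span}\{v,v_1,\dots,v_{j-1}\}$. In $H_{k+1}(\omega_{K_v};v_1,\dots,v_n)$, delete $\varepsilon_jv_j$ from each term $\omega_K[v,\varepsilon_1v_1,\dots,\varepsilon_nv_n]$. If $j\ge n-k$, the terms cancel in pairs. If $j<n-k$, we obtain $H_{k+1}(\omega_K;\cdot)$ at the basis formed by $v$ and the $v_i$ with $i\ne j$, and this is zero.

Finally, $\omega_K(x'+x'')=\omega_{K'}(x')+\omega_{K''}(x'')$. If $\dim V'>k$, evaluate $H_{k+1}(\omega_K;\cdot)$ at a basis of $V''$ followed by a basis of $V'$. The contribution of $\omega_{K''}$ cancels, and $H_{k+1}(\omega_{K'})=0$ follows. ∎

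## 3. A Chain Rule for Second-Order Limits

The chain rule of [15] is an inclusion, so it does not record cancellations between terms. We need an identity. For $f$ of class $C^{1,1}$ near $a$, put

$$f_{a,t}(u)=t^{-2}\big(f(a+tu)-f(a)-t\langle\nabla f(a),u\rangle\big).$$

These functions vanish with their gradients at $0$, and their gradients have a common Lipschitz constant on balls that exhaust $\mathbb R^n$. By the Arzelà–Ascoli theorem, every sequence $t\downarrow0$ has a subsequence along which $f_{a,t}$ converges locally uniformly to a function $\hat f$ with Lipschitz gradient. We call $\hat f$ a *second-order limit* of $f$ at $a$. If $f$ is $C^2$, then $\hat f$ is a quadratic form.

The first part of the next theorem is the familiar rule for second-order directional derivatives (cf. [2]), taken along a sequence.

**Theorem 3.1.** *Let $F=\theta\circ g$, where $g=(g_1,\dots,g_m)$ is $C^{1,1}$ near $a$ and $\theta$ is $C^{1,1}$ near $b=g(a)$. If $\theta_{b,t}\to\hat\theta$ and $(g_i)_{a,t}\to\hat g_i$ along a sequence $t\downarrow0$, then along that sequence*

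$$F_{a,t}(u)\to\hat\theta(Jg(a)u)+\sum_{i=1}^m\frac{\partial\theta(b)}{\partial y_i}\,\hat g_i(u). \tag{3.1}$$

*Consequently, if $f$ is $k$-composite at $a$, every second-order limit of $f$ at $a$ is a $k$-ridge sum.*

*Proof.* Since $g(a+tu)=b+t\big(Jg(a)u+tg_{a,t}(u)\big)$, we have the identity

$$F_{a,t}(u)=\theta_{b,t}\big(Jg(a)u+tg_{a,t}(u)\big)+\langle\nabla\theta(b),g_{a,t}(u)\rangle .$$

Locally uniform convergence gives (3.1).

For the second assertion we use induction on the number of compositions. Coordinate functions have limit zero. For $\theta\circ g$, pass to a subsequence along which $\hat\theta$ and all $\hat g_i$ exist. The $\hat g_i$ are $k$-ridge sums by induction. The first term in (3.1) is a quadratic form if $\theta$ is $C^2$, and otherwise $Jg(a)$ has rank at most $k$. ∎

The functions $\psi_j$ in the resulting ridge sum need not be homogeneous or piecewise smooth. To compare them with $\omega_K$, we average over scales.

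**Proposition 3.1.** *Let $K\subset\mathbb R^n$ be a polyhedral cone, $n>k$, and let $f$ be $k$-composite at $0$. Write $\operatorname{tr}\partial^2(\frac12d_K^2-f)(0)=[\alpha,\beta]$. Then, for every basis,*

$$|H_{k+1}(\omega_K;v_1,\dots,v_n)|\le2^k(\beta-\alpha). \tag{3.2}$$

*In particular, $K$ is $k$-balanced if $\beta-\alpha<2^{-k}$.*

*Proof.* Let $g=\frac12d_K^2-f$. The distance from $\Delta g(x)$ to $[\alpha,\beta]$ tends to zero as $x\to0$ through points of twice differentiability. Also $\Delta g_{0,t}(u)=(\Delta g)(tu)$ almost everywhere. Take a second-order limit $\hat f=\sum_j\psi_j\circ\Pi_{V_j}$ as in Theorem 3.1, and pass to the limit in the sense of distributions. We get

$$\alpha\le n-\omega_K(x)-\sum_j\eta_j(\Pi_{V_j}x)\le\beta\quad\text{a.e.}, \tag{3.3}$$

where $\eta_j=\Delta\psi_j$ may be taken bounded and Borel.

For $R>0$, let $t_1,\dots,t_n$ be independent random variables, where $t_i$ has the density

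$$p_i(t)=\frac1{Rt}\quad\text{on }[e^{-(2i+1)R},e^{-2iR}].$$

Put $X_\varepsilon=\sum_i\varepsilon_it_iv_i$. This random vector has a density. Since $t_{i+1}\le e^{-R}t_i$, for large $R$ we have $\omega_K(X_\varepsilon)=\omega_K[\varepsilon_1v_1,\dots,\varepsilon_nv_n]$.

We claim that, for every bounded Borel function $\eta$ and every linear map $A$ of rank at most $k$,

$$\sum_\varepsilon\varepsilon_1\cdots\varepsilon_n\,\mathbb E\,\eta(AX_\varepsilon)\to0\qquad(R\to\infty), \tag{3.4}$$

where $\varepsilon$ runs over the sign vectors occurring in $H_{k+1}$.

Let $B$ be the set of indices $i$ for which $Av_i$ is not in the span of its predecessors, so that $|B|\le k$. Each remaining $Av_i$ is a combination of the $Av_b$ with $b\in B$ and $b<i$. Hence

$$AX_\varepsilon=\sum_{b\in B}\varepsilon_b(t_b+r_b)Av_b,\qquad |r_b|\le c\,e^{-(2b+2)R},$$

where $r_b$ depends only on $\varepsilon$ and the $t_i$ with $i\notin B$, and $c$ is independent of $R$. The total variation of $p_b$ on $\mathbb R$ is $2e^{(2b+1)R}/R$. So translation by $r_b$ changes $p_b$ by at most $2ce^{-R}/R$ in $L^1$. Conditioning on the $t_i$ with $i\notin B$, we obtain

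$$\mathbb E\,\eta(AX_\varepsilon)=\mathbb E\,\eta\Big(\sum_{b\in B}\varepsilon_bt_bAv_b\Big)+o(1).$$

One of the last $k+1$ indices lies outside $B$, and the expectation on the right does not depend on its sign. This proves (3.4).

Now evaluate (3.3) at $X_\varepsilon$, take expectations, and form the alternating sum. It has $2^k$ terms of each sign, so its absolute value is at most $2^k(\beta-\alpha)$. Letting $R\to\infty$ gives (3.2). The last assertion holds because the left side of (3.2) is an integer. ∎

## 4. Exterior Penalty Functions

For a constraint $G(x)\in P$, the Moreau–Yosida penalty term is a multiple of $d_P^2(G(x))$. Our main theorem describes the polyhedra for which $d_P^2$ is $k$-composite. Its proof is given in the Appendix.

**Theorem 4.1.** *For a polyhedron $P\subset\mathbb R^n$, the following are equivalent.*

(a) *$d_P^2$ is $k$-composite at every $a\in P$.*

(b) *For every $a\in P$ there is a function $f$, $k$-composite at $a$, such that the interval $\operatorname{tr}\partial^2(\frac12d_P^2-f)(a)$ has length less than $2^{-k}$.*

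(c) *$T_P(a)$ is $k$-balanced for every $a\in P$.*

(d) *$1_P$ is a rational linear combination of characteristic functions of $k$-products.*

(e) *There are finitely many rational numbers $c_j$, subspaces $V_j$ of dimension at most $k$, and polyhedra $Q_j\subset V_j$ such that*
$$d_P^2(x)=\sum_jc_j\,d_{Q_j}^2(\Pi_{V_j}x)\qquad\text{for all }x\in\mathbb R^n.$$

*If $P$ is a cone, it is enough to impose* (a), (b) *or* (c) *at $a=0$.*

Suppose these conditions fail. Then (b) provides a point $a$ such that, for every $f$ that is $k$-composite at $a$, the gradient of $\frac12d_P^2-f$ has Lipschitz constant at least $2^{-k-1}/n$ on every neighborhood of $a$. This bound does not depend on $P$ or on the number of compositions.

**Example 4.1.** Let

$$K=\{x\in\mathbb R^3: x_1\ge\max\{x_3,0\},\ x_2\ge\max\{-x_3,0\}\}.$$

Its four facet normals cannot be split into two mutually orthogonal families, so $K$ is not a $2$-product. However, the plane $x_3=0$ cuts it into two $2$-products, which meet in a quadrant. With $W=\{(s,t):s\ge t\ge0\}$, the proof of (d) $\Rightarrow$ (e) gives

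$$d_K^2(x)=d_W^2(x_1,x_3)+d_W^2(x_2,-x_3)-x_3^2 .$$

**Example 4.2.** For $k=4$ there are such examples in arbitrarily high dimension. Let $L\subset\mathbb R^3$ be the cone over a convex $N$-gon, $N\ge4$. At its $N$ edges, cut off small solid caps $L_j=\{y\in L:\langle b_j,y\rangle\ge0\}$, any two of which meet only at $0$. Put

$$K=\{(y,z)\in L\times\mathbb R^N: z_j\ge\max\{\langle b_j,y\rangle,0\}\text{ for all }j\}.$$

Over $L_j$, only $z_j$ is coupled with $y$. Over the closure of the rest of $L$, no $z_j$ is. These pieces of $K$ and their intersections are $4$-products, so (d) follows by inclusion–exclusion. Yet $K$ has no nontrivial orthogonal splitting. Indeed, the facet normals of $L$ span $\mathbb R^3$ and cannot be split into orthogonal families, and the other facet normals of $K$ are $(b_j,-e_j)$ and $(0,-e_j)$.

**Example 4.3.** The constant in (b) is sharp for $k=1$. Let $P\subset\mathbb R^2$ be a cone with an acute angle. Then $\omega_P=1+1_P-1_{P^\circ}$ and $P\subset-P^\circ$, so the even part of $\omega_P$ takes the values $1$ and $\frac12$. Its odd part, like every odd conewise constant function in the plane, is a combination of functions $\operatorname{sgn}\langle\nu,x\rangle$. It is therefore the Laplacian of a piecewise quadratic $1$-ridge sum. Thus the length $\frac12$ is attained at the origin, although $d_P^2$ is not $1$-composite there, by the next theorem.

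We now consider the feasible set of the program studied in [15],

$$C=\{x: g_i(x)\le0,\ i=1,\dots,m,\ \ h_j(x)=0,\ j=1,\dots,l\},$$

with $C^{1,1}$ data. Let $a\in C$, and let $I(a)$ be the set of active inequalities. For $i\in I(a)$, let $w_i$ be the projection of $\nabla g_i(a)$ onto $\ker Jh(a)$. Join distinct indices $i,j\in I(a)$ when $\langle w_i,w_j\rangle\ne0$. Let $\kappa(a)$ be the largest number of vertices in a connected component of this graph, with $\kappa(a)=0$ if $I(a)$ is empty.

**Theorem 4.2.** *Assume that the gradients of the equality constraints and the active inequality constraints at $a$ are linearly independent. If $d_C^2$ is $k$-composite at $a$, then $k\ge\kappa(a)$. The converse holds if the constraints are affine.*

*Proof.* Let $T=\{u\in\ker Jh(a):\langle w_i,u\rangle\le0,\ i\in I(a)\}$. The $w_i$ are linearly independent, and different components of the graph span orthogonal subspaces. So $T$ is a $k$-product when $k\ge\kappa(a)$. In the affine case $C$ agrees with $a+T$ near $a$, and (2.1) proves the converse.

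Suppose that $d_C^2$ is $k$-composite at $a$. By linear independence, $t^{-2}d_C^2(a+tu)\to d_T^2(u)$. Theorem 3.1 shows that $d_T^2$ is a $k$-ridge sum. By Proposition 3.1, $T$ is $k$-balanced, and by Lemma 2.1 so is its factor belonging to a largest component. It therefore suffices to prove the following claim.

*If $w_1,\dots,w_n$ is a basis of $\mathbb R^n$ with connected graph and $K=\{x:\langle w_i,x\rangle\le0,\ i=1,\dots,n\}$, then $H_n(\omega_K;\cdot)$ is nonzero at some basis.*

This is clear for $n=1$. For $n\ge2$, number the vectors so that the graph of $w_1,\dots,w_{n-1}$ is connected. Choose $v$ orthogonal to these vectors, with $\langle w_n,v\rangle<0$. Then $K_v=\mathbb Rv+K'$, where $K'\subset v^\perp$ is defined by the first $n-1$ inequalities. By induction, $H_{n-1}(\omega_{K'};v_2,\dots,v_n)\ne0$ for some basis of $v^\perp$. Separating the two signs of $v$ gives

$$H_n(\omega_K;v,v_2,\dots,v_n)=H_{n-1}(\omega_{K'};v_2,\dots,v_n)-H_{n-1}(\omega_{K_{-v}};v,v_2,\dots,v_n).$$

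We show that the last term vanishes. Let $F$ and $G$ be the faces in (2.3) for the vector $-v$. Then $\omega_{K_{-v}}$ is invariant under translation by $U=\operatorname{span}F+\operatorname{span}G$, and $v\in U$.

Suppose $\dim U=1$. Since $-v\notin K$, the vector $-v$ generates an extreme ray of $K^\circ$, so it is a positive multiple of some $w_j$. This is impossible for $j<n$, because $v\perp w_j$. It is impossible for $j=n$, because the graph is connected. Hence $\dim U\ge2$, and (2.5) applies. ∎

For example, consider the monotone cone $\{x_1\le\dots\le x_n\}$ and the simplex $\{x\ge0:\sum x_i=1\}$, with $n\ge2$. For both, the least admissible $k$ is $n-1$, although every inequality involves at most two variables.

**Corollary 4.1.** *For a polyhedron $P$, the function $d_P^2$ is $1$-composite at every point of $P$ if and only if $P$ is an orthogonal product of closed intervals.*

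*Proof.* Sufficiency is (2.1). For necessity, work in the affine hull of $P$. By Theorem 4.2, two facets meeting in a face of codimension two are perpendicular. A facet is cut out of its hyperplane by the inequalities of these adjacent facets. So the projection onto its hyperplane maps $P$ into $P$.

Let two facet hyperplanes intersect in $E$. Alternating projections onto them converge to $\Pi_E$, so $\Pi_E(P)\subset P$. Since $\Pi_E(P)$ has codimension two, the facets are adjacent. Thus any two facets are parallel or perpendicular. ∎

An exterior point method need not use the distance itself, and we may ask only for the same order of growth. The answer then no longer involves orthogonality.

**Theorem 4.3.** *For a closed convex cone $K\subset\mathbb R^n$, the following are equivalent.*

(a) *There are $c>0$ and a function $\phi$, $k$-composite at $0$, such that near $0$ we have $\phi=0$ on $K$ and $\phi\ge c\,d_K^2$.*

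(b) *$K=\bigcap_{j=1}^r\Pi_{V_j}^{-1}(L_j)$ for finitely many subspaces $V_j$ of dimension at most $k$ and closed convex cones $L_j\subset V_j$.*

*Proof.* Let $W=\operatorname{span}K$.

Assume (a). Since $\phi$ has the minimum value zero at $0$, any second-order limit $\hat\phi$ vanishes on $K$ and satisfies $\hat\phi\ge c\,d_K^2$. By Theorem 3.1 it is a $k$-ridge sum. Its restriction to $W$ is a $k$-ridge sum, and $W$ is defined by scalar equations. So we may assume $W=\mathbb R^n$.

Write $\hat\phi=\sum_{j=1}^r\psi_j\circ\Pi_{V_j}$. Let $b$ be a boundary point of $K$ with a unique outer unit normal $\nu$. We claim that

$$\nu\in V_1\cup\dots\cup V_r. \tag{4.1}$$

Otherwise the vectors $u_j=-\Pi_{V_j^\perp}\nu$ satisfy $\langle\nu,u_j\rangle<0$. For $S\subset\{1,\dots,r\}$ put $u_S=\sum_{j\in S}u_j$. The $j$th summand of $\hat\phi$ is invariant along $u_j$. Hence, as in the usual test for ridge sums (cf. [4]),

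$$\sum_S(-1)^{|S|}\hat\phi(x+tu_S)=0\qquad\text{for all }x\text{ and }t.$$

Fix $t>0$ so small that $b+tu_S\in\operatorname{int}K$ for every nonempty $S$. For $x$ near $b$, all terms with $S\neq\emptyset$ vanish, so $\hat\phi(x)=0$. This is impossible for $x\notin K$, and (4.1) follows.

A closed convex set with interior is the intersection of its supporting half-spaces at points with a unique normal [12, Theorem 18.8]. So (b) holds with $L_j=V_j\cap(K^\circ\cap V_j)^\circ$.

Conversely, assume (b). Put $C_j=W\cap\Pi_{V_j}^{-1}(L_j)$ and

$$\phi(x)=|x-\Pi_Wx|^2+\sum_jd_{C_j}^2(\Pi_Wx).$$

Each $C_j$ is invariant along a subspace of codimension at most $k$ in $W$. So $\phi$ is a $k$-ridge sum, and it vanishes on $K$. Choose $z$ so that $K$ contains the closed unit ball of $W$ centered at $z$. For $x\in W$ and $s=\max_jd_{C_j}(x)$, we have $x+sz\in\Pi_{C_j}x+K\subset C_j$ for every $j$. Hence $d_K(x)\le s|z|$ on $W$, which gives $\phi\ge c\,d_K^2$ on $\mathbb R^n$. ∎

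**Corollary 4.2.** *Condition* (a) *of Theorem 4.3 holds for the second-order cone in $\mathbb R^n$, $n\ge3$, if and only if $k\ge n$. It holds for the cone of positive semidefinite $m\times m$ matrices if and only if $k\ge m(m+1)/2$.*

*Proof.* Sufficiency follows by taking $\phi=d_K^2$. The normals at smooth boundary points are the positive multiples of $(u,-1)$ with $|u|=1$ in the first case, and the matrices $-zz^T$ with $z\neq0$ in the second. A sphere of positive dimension is not covered by finitely many affine hyperplanes, and a product of nonzero quadratic forms does not vanish identically. So neither family lies in finitely many proper subspaces, and (4.1) gives necessity. ∎

For $k\le2$, condition (b) of Theorem 4.3 says that $K$ is polyhedral. Thus, for $k\le 2$, Theorems 4.1 and 4.3 together determine all closed convex cones whose squared distance is $k$-composite at $0$. For $k\ge3$ and nonpolyhedral $K$, Theorem 4.3 gives only a necessary condition for $d_K^2$ itself, and we do not have an analogue of Theorem 4.1.

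## 5. Appendix: Proof of the Main Theorem

The essential implication is (c) $\Rightarrow$ (d). We first show that a conewise constant function with $H_n=0$ is a combination of its localizations away from the origin.

**Lemma 5.1.** *Let $\gamma$ be conewise constant on $\mathbb R^n$, $n\ge1$, with $H_n(\gamma)=0$. Then $\gamma$ is almost everywhere an integer combination of functions $\gamma_w$ with $w\ne0$.*

*Proof.* We show by induction on $n$ that there are nonzero vectors $u_1,\dots,u_N$ with

$$\partial_{u_1}\cdots\partial_{u_N}\gamma=0 \tag{5.1}$$

in the sense of distributions. For $n=1$, the hypothesis says that $\gamma$ is constant.

Let $n\ge2$. For each hyperplane $E$ of the arrangement, choose a unit normal $\nu_E$, and let $J_E$ be the jump of $\gamma$ across $E$ in that direction. It is conewise constant on $E$, and

$$H_{n-1}(J_E;v_1,\dots,v_{n-1})=H_n(\gamma;v_1,\dots,v_{n-1},\nu_E)=0.$$

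By induction, $J_E$ is annihilated by a product $D_E$ of derivatives in nonzero directions of $E$. Let $\lambda_E$ be Lebesgue measure on $E$. For any $u\ne0$, the divergence theorem gives

$$\partial_u\gamma=\sum_E\langle u,\nu_E\rangle J_E\,\lambda_E .$$

The operator $\prod_ED_E$ annihilates every term on the right. This proves (5.1).

After changing signs, we may assume that all $u_j$ lie in an open half-space. Then $u_S=\sum_{j\in S}u_j\ne0$ for nonempty $S$. Integrating (5.1) along the segments $[0,u_j]$ gives

$$\sum_S(-1)^{|S|}\gamma(x+u_S)=0\quad\text{a.e.}$$

For small $x$ this reads $\gamma(x)=\sum_{S\ne\emptyset}(-1)^{|S|+1}\gamma_{u_S}(x)$. Both sides are positively homogeneous of degree zero, so the identity holds almost everywhere. ∎

The next lemma recovers $1_K$ from $\omega_K$. Its argument is modeled on the Dynkin operator of a graded Hopf algebra (see [11]), which (2.2) resembles when it is read in Sah's algebra of spherical polytopes [13]. No result from those theories is needed. The last step is the half-open device of [8].

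**Lemma 5.2.** *If $K\subset\mathbb R^n$ is $k$-balanced, then $1_K\in\mathcal P_k(\mathbb R^n)$.*

*Proof.* We use induction on $n$. If $n\le k$, then $K$ is a $k$-product. Let $n>k$, and write $\mathcal P=\mathcal P_k(\mathbb R^n)$. We first make two observations about an arbitrary $k$-balanced cone $L\subset\mathbb R^n$.

(i) *If $L$ contains a line or has empty interior, then $1_L\in\mathcal P$.*

Indeed, $L=L'+L''$, where $L'$ lies in a hyperplane and $L''$ is either the perpendicular line or $\{0\}$. By Lemma 2.1, $L'$ is $k$-balanced in the hyperplane, and the induction hypothesis applies.

(ii) *The function $\omega_L-n1_L$ agrees almost everywhere with an element of $\mathcal P$.*

Let $F$ be a face of $L$ with $0<\dim F<n$. Then $F$ is a critical cone of $L$, and $F^\diamond$ is the polar of a critical cone. By Lemma 2.1, both are $k$-balanced in their linear spans. These spans are proper and orthogonally complementary, so induction gives $1_{F+F^\diamond}\in\mathcal P$. In (2.2), a face of dimension zero contributes nothing. A face of dimension $n$ contributes $n1_L$, and if there is no such face, then $1_L=0$ almost everywhere. This proves (ii).

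By (i), we may assume that $K$ has interior points. For $w\ne0$, the cone $K_w$ contains a line if $\Pi_Kw\ne0$, and otherwise it lies in $w^\perp$. It is $k$-balanced by Lemma 2.1. By (i) and (ii), $\omega_{K_w}$ agrees almost everywhere with an element of $\mathcal P$.

Since $H_{k+1}(\omega_K)=0$ implies $H_n(\omega_K)=0$, Lemma 5.1 gives the same conclusion for $\omega_K$. Applying (ii) to $K$ and dividing by $n$, we obtain

$$1_K=\sum_ic_i1_{Q^i}\quad\text{a.e.}, \tag{5.2}$$

with rational $c_i$ and $k$-products $Q^i$.

It remains to remove the exceptional set. Fix finite systems of linear inequalities for $K$ and for the factors of all $Q^i$. Choose $z\in\operatorname{int}K$ parallel to none of their bounding hyperplanes. For any $x$ and all small $t>0$, the point $x+tz$ lies on none of these hyperplanes. Both sides of (5.2) are constant near that point, so they are equal there.

Let $t\downarrow0$. The left side tends to $1_K(x)$. The limit of $1_{Q^i}(x+tz)$ is the characteristic function of the product obtained from $Q^i$ by making some of the inequalities strict. Each strict inequality can be removed by the identity $1_{\{\ell<c\}}=1_{\{\ell\le c\}}-1_{\{\ell=c\}}$ within its own factor. Hence each of these limits belongs to $\mathcal P$, and so does $1_K$. ∎

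To pass from cones to polyhedra, we use a form of the classical Brianchon–Gram relation. We include a proof that covers unbounded polyhedra.

**Lemma 5.3.** *For every polyhedron $P$, the function $1_P$ is an integer combination of functions $1_{a+T_P(a)}$ with $a\in P$.*

*Proof.* Let $\sigma$ be the support function of $P$. Its domain is the union of finitely many normal cones $N_P(a_1),\dots,N_P(a_r)$. For nonempty $S\subset\{1,\dots,r\}$, let $a_S$ be the mean of the $a_i$ with $i\in S$. Then $\bigcap_{i\in S}N_P(a_i)=N_P(a_S)$, and $\sigma=\langle\cdot,a_S\rangle$ on this cone.

Fix $x$, and consider the closed convex set $U=\{y:\langle y,x\rangle-\sigma(y)\ge1\}$. It is nonempty exactly when $x\notin P$. It meets $N_P(a_S)$ exactly when $x\notin a_S+T_P(a_S)$. Apply $\chi$ to the inclusion–exclusion formula

$$1_U=\sum_{S\ne\emptyset}(-1)^{|S|+1}1_{U\cap N_P(a_S)} .$$

Since the coefficients sum to one, the result is

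$$1_P(x)=\sum_{S\ne\emptyset}(-1)^{|S|+1}1_{a_S+T_P(a_S)}(x). \qquad ∎$$

*Proof of Theorem 4.1.* For (a) $\Rightarrow$ (b), take $f=\frac12d_P^2$.

For (b) $\Rightarrow$ (c), note that $d_P(a+u)=d_{T_P(a)}(u)$ for small $u$. If $n>k$, apply Proposition 3.1. If $n\le k$, there is nothing to prove.

The implication (c) $\Rightarrow$ (d) follows from Lemmas 5.2 and 5.3, because translates of $k$-products are $k$-products.

For (d) $\Rightarrow$ (e), let $1_P=\sum_ic_i1_{Q^i}$. Applying $\chi$ gives $\sum_ic_i=1$. Now multiply the identity by the characteristic function of the closed ball with center $x$ and radius $\rho$, apply $\chi$, and subtract the result from $1$. This gives

$$1_{\{d_P>\rho\}}(x)=\sum_ic_i\,1_{\{d_{Q^i}>\rho\}}(x).$$

Integration against $2\rho\,d\rho$ over $(0,\infty)$ yields $d_P^2=\sum_ic_id_{Q^i}^2$, and (2.1) gives (e).

Condition (e) makes $d_P^2$ a $k$-ridge sum, so it implies (a).

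Finally, the implications (a) $\Rightarrow$ (b) $\Rightarrow$ (c) hold at each point separately. If $P$ is a cone, then (c) at $0$ gives (d) by Lemma 5.2. ∎
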